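# Conduction block without onset response in the Hodgkin–Huxley axon under ramped high-frequency stimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-frequency biphasic stimulation (HFBS) can stop action potentials in a nerve, but switching it on usually makes the nerve fire. We prove that block without this onset response is possible in the Hodgkin–Huxley cable equation with its original conductances and rate functions. The stimulus may have any half-wave symmetric waveform and any spatial profile with bounded second derivative, provided that the voltage ripple it induces is at most 300 mV. Suppose that the axon starts at rest, the envelope starts from zero and varies slowly enough, and the frequency is high enough. Then the potential, with the ripple removed, stays below 1 mV everywhere and for all time. If the ripple is also large on a long enough segment (200 mV suffices for sinusoidal and square-wave currents), then no activity evoked on one side after the ramp, by any current within a prescribed bound, crosses the segment. The proof rests on inequalities for the rate functions which show that the averaged membrane is strictly passive at all these amplitudes. The thresholds for slope, frequency and length are not computed.

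**AMS subject classifications 2020:** 35K57, 34C29, 92C20.

## 1. Introduction

A rapidly alternating current applied to a nerve can prevent action potentials from passing the electrode. A major obstacle to the clinical use of this conduction block is the onset response, the firing that occurs when the current is turned on. The natural remedy is to raise the amplitude gradually. Cerpa, Corrales, Courdurier, Medina and Paduro [1] proved that this works for the FitzHugh–Nagumo (FHN) ordinary differential equations, under stability conditions on the parameters.

Two questions remain. First, an ordinary differential equation has no propagation, so it cannot show that anything is blocked. In an axon, the electrode applies every amplitude between zero and its peak value at the same time, and axial currents couple all these regions. Second, for conductance-based models the evidence on ramps is numerical and mixed. This paper addresses both questions for the Hodgkin–Huxley (HH) axon [2],

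$$
\begin{cases}
\partial_t v=\partial_x^2v-\mathcal I(v,y)+I(x,t)+j(x,t), & x\in\mathbb R,\ t>0,\\
\partial_t y_i=\phi_i\big(\alpha_i(v)(1-y_i)-\beta_i(v)y_i\big), & i\in\{m,h,n\},\\
(v,y)(\cdot,0)=(v_0,y_0).
\end{cases}\tag{1}
$$

Here $v$ is the membrane potential in mV and $y=(y_m,y_h,y_n)=(m,h,n)$ are the gates. The initial condition is the rest state, with $v_0\approx0.004$. The unit of length is chosen to make the diffusion coefficient equal to one. The ionic current and the total conductance are

$$
\mathcal I(v,y)=120m^3h(v-115)+36n^4(v+12)+0.3(v-10.613),\qquad g(y)=120m^3h+36n^4+0.3 .
$$

With $b(z)=z/(1-e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$, the rates are

$$
\begin{aligned}
\alpha_m&=b\big(\tfrac{v-25}{10}\big), & \alpha_h&=0.07e^{-v/20}, & \alpha_n&=0.1\,b\big(\tfrac{v-10}{10}\big),\\
\beta_m&=4e^{-v/18}, & \beta_h&=\sigma\big(\tfrac{v-30}{10}\big), & \beta_n&=0.125e^{-v/80}.
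\end{aligned}
$$

The factors $\phi=(\phi_m,\phi_h,\phi_n)$ are arbitrary positive numbers. The standard model is $\phi=(1,1,1)$, and other equal values correspond to other temperatures. The current $j$ generates the activity to be blocked. The HFBS is

$$
I(x,t)=S(t)\,\rho(x)\,\omega\,\psi'(\omega t),\tag{2}
$$

which reduces to the ramped input of [1] when $\psi=\sin$, $\rho$ is constant and $S(t)=\min\{\lambda t,1\}$. To leading order, (2) adds to the potential the *ripple*

$$
r(x,t)=S(t)\rho(x)\psi(\omega t).
$$

Informally, our results are as follows.

**Theorem A** (No onset response). *For a symmetric waveform with ripple at most 300 mV, a sufficiently slow ramp at a sufficiently high frequency produces no action potential anywhere in a resting HH axon.*

**Theorem B** (Conduction block). *If, in addition, the final ripple is large on a sufficiently long segment, then activity evoked after the ramp on one side of the segment, by a current within a prescribed bound, never reaches the other side.*

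The precise statements are Theorems 1 and 2. Neither contains a stability hypothesis: the required stability is proved from the rate functions.

### 1.1 Main Results

**Definition 1.1** (Admissible stimulus). Given $R,\lambda>0$, the current (2) is *$(R,\lambda)$-admissible* if:

- the waveform $\psi$ is Lipschitz, $|\psi|\le1$, and $\psi(\theta+\pi)=-\psi(\theta)$;
- the profile $\rho\in C^2(\mathbb R)$ satisfies $|\rho|\le300$ and $|\rho''|\le R$;
- the envelope $S:[0,\infty)\to[0,1]$ has Lipschitz constant at most $\lambda$, and $S(0)=0$.

The profile may change sign, and the envelope need not be monotone. We write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$.

**Definition 1.2** (Reference state). For an amplitude $A$, set

$$
\bar\alpha_i(V,A)=\langle\alpha_i(V+A\psi)\rangle,\qquad \bar\beta_i(V,A)=\langle\beta_i(V+A\psi)\rangle,\qquad \bar y_i=\frac{\bar\alpha_i}{\bar\alpha_i+\bar\beta_i}.
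$$

Write $\bar y=(\bar m,\bar h,\bar n)$ and $F(V,A)=\mathcal I(V,\bar y(V,A))$. For $s\in[0,1]$, let $X(\cdot,s)$ be the solution of

$$
\partial_x^2X=F(X,s\rho(x)),\qquad -11.9\le X\le0.4,\qquad x\in\mathbb R .\tag{3}
$$

It exists and is unique by Lemma 6. The distance of a solution of (1) from the reference state is

$$
\mathcal E(x,t)=|v-r-X|+|y-\bar y(X,S(t)\rho(x))|,\qquad X=X(x,S(t)).
$$

**Theorem 1** (No onset response). *For every $\phi$ there is $\lambda^*>0$, and for every $\phi$ and $R$ there are $\omega_0,C>0$, with the following property. Let $I$ be $(R,\lambda)$-admissible with $\lambda\le\lambda^*$ and $\omega\ge\omega_0$, and let $j=0$. Then*

$$
\mathcal E(x,t)\le C(\lambda+\omega^{-1/2})\quad\text{and}\quad -13\le v-r\le1\qquad\text{for all }x\in\mathbb R,\ t\ge0 .
$$

*If $S$ vanishes after some time, then $(v,y)$ converges to rest exponentially, uniformly in $x$.*

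The function $v-r$ agrees with the mean of $v$ over one period up to $O(\omega^{-1/2})$, and it equals $v$ where $\rho$ vanishes. An action potential reaches about 100 mV, so none occurs while the stimulus is turned on, maintained or turned off.

**Definition 1.3** (Blocking amplitude). A number $A\in[-300,300]$ is a *blocking amplitude* for $\psi$ if

$$
\langle|A\psi|\rangle\ge100\qquad\text{and}\qquad\langle\cosh(A\psi/18)\rangle\ge3000 .
$$

**Theorem 2** (Conduction block). *For every $\phi$ and all $R,J>0$ there are $\lambda^*,\omega_0,L_0,C>0$ with the following property. Let $I$ be $(R,\lambda)$-admissible with $\lambda\le\lambda^*$, $\omega\ge\omega_0$, and $S(t)=1$ for $t\ge t_1$. Suppose that $\rho(x)$ is a blocking amplitude for all $x\in[0,L]$, where $L\ge L_0$. Let $j$ be any measurable function with $|j|\le J$ that vanishes outside $(-\infty,0]\times[t_1,\infty)$. Then*

$$
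\mathcal E(x,t)\le C\big(\lambda+\omega^{-1/2}+e^{-L/140}\big)\quad\text{and}\quad-13\le v-r\le1\qquad\text{for all }x\ge L,\ t\ge0 .
$$

Nothing is assumed about the activity that $j$ evokes. It may be a single pulse, an infinite train, or irregular firing.

**Remark 1.1.** Suppose that $\psi(0)=0$ and that $\psi$ is concave on $[0,\pi]$ with maximum 1. This covers sinusoidal, square-wave and triangular currents. On $[0,\pi]$, such a $\psi$ lies above a tent function whose values are uniformly distributed in $[0,1]$. Since $\sinh(100/9)/(100/9)>3000$, every $A$ with $200\le|A|\le300$ is a blocking amplitude.

A point electrode at distance $d$ from the axon gives the profile [3]

$$
\rho(x)=\rho_0\,(1-2x^2/d^2)(1+x^2/d^2)^{-5/2}.
$$

For $\rho_0\in[240,300]$ we have $|\rho|\le 300$ everywhere and $\rho\ge200$ on $|x|\le d/5$. After a translation, Theorem 2 therefore applies for all large $d$.

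**Remark 1.2.** The frequency threshold does not depend on the slope, and the admissible slope in Theorem 1 depends on neither the electrode nor the waveform. We do not compute $\lambda^*$, $\omega_0$ or $L_0$, so no claim is made about a particular clinical frequency. The values 200 and 300 are not optimized. The rate functions are used as written over the whole range of the ripple, which exceeds the range in which they were measured.

The last result shows that, at least when recovery is slow, the ramp cannot be omitted.

**Proposition 3** (An abrupt start can fire). *There are a waveform $\psi$ as in Remark 1.1 and numbers $T,\delta>0$ with the following property. Let $\phi_m=1$ and $\phi_h,\phi_n\le\delta$. Let $\rho$ be a profile as in Definition 1.1 with $|\rho'|\le\delta$ and $\rho(x_0)=20$ for some $x_0$. If $S\equiv1$ and $j=0$, then $(v-r)(x_0,T)>100$ for all sufficiently large $\omega$.*

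For a blocking profile, this spike occurs on the fringe of the field, at about a tenth of the blocking amplitude. We do not decide whether a ramp is necessary when $\phi=(1,1,1)$.

**Conventions.** The gates remain in $[0,1]$ and $\mathcal I$ is affine in $v$, so (1) has a unique global mild solution. The potentials considered below lie locally in $W^{2,1}_p$ for every finite $p$, which justifies the energy estimates and maximum principles. Constants $K$ depend only on $\phi$, while constants $C$ may also depend on $R$ and $J$. The symbol $\|\cdot\|$ denotes the supremum norm.

### 1.2 Known results

Block in the HH axon was simulated by Tai, de Groat and Roppolo [4]. Miles et al. [5] found that amplitude ramps did not remove the onset response. Yi and Grill [6] obtained onset-free block by numerical optimization, for specific fiber diameters and positions, and Zhong et al. [7] obtained it in simulations by increasing the amplitude in small steps. Peña, Pelot and Grill [8] achieved it in rat nerve with long ramps and examined the role of slow sodium inactivation. System (1) has no slow inactivation, so Theorems 1 and 2 show that this mechanism is not required in the HH model at sufficiently high frequency.

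The averaged HH equations without a space variable were derived and explored numerically in [9, 10]. Ratas and Pyragas [11] studied FHN pulses under high-frequency stimulation by asymptotic and numerical methods.

The rigorous results that we know of concern FHN. Besides [1], activation of the space-clamped model by interfering currents is characterized in [12]. For the cable, all-time averaging near rest is proved for small ripple in [13], and for small boundary forcing in [14]. Courdurier and Paduro [15] prove block by prescribed stationary heterogeneities. We know of no earlier proof of HFBS block, or of the absence of an onset response, in the HH axon.

The cable results [13–15] use contracting rectangles [16] or coupled barriers, which need the instantaneous damping at rest to dominate the recovery feedback. The HH membrane does not have this property. In the notation of Section 3.1, at rest,

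$$
g\approx0.68,\qquad a_m\approx0.43,\qquad a_h\approx0.07,\qquad a_n\approx0.85 .
$$

We use instead the weaker inequality $a_m<g$, which makes the linearized membrane a passive circuit. This circuit description is classical [17]. The new point is that passivity survives every admissible oscillation, over the whole range of potentials that axial currents can produce in (3). The quasi-static strategy comes from [1, 18, 19], and the equivalent potentials in Section 3.3 come from [20].

### 1.3 Organization of the paper

The proof has three steps.

- Step 1. Section 2 proves a uniform estimate for passive linear cables whose coefficients vary slowly in time and arbitrarily in space.
- Step 2. Section 3 introduces the partially averaged system and proves steering and block for it, allowing an arbitrary small error current.
- Step 3. Section 4 shows that every solution of (1) stays close, for all time, to a solution of the averaged system with such an error current. Theorems 1 and 2 follow.

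Section 5 proves Proposition 3. The inequalities for the rate functions are proved in the Appendix.

## 2. Cables with slowly varying coefficients

Consider the following system for $U=(p,w_m,w_h,w_n)$ on $\mathbb R\times[t_0,T]$, with source $f=(f_0,f_m,f_h,f_n)$:

$$
\begin{cases}
\partial_tp=\partial_x^2p-gp+a_mw_m-a_hw_h-a_nw_n+f_0,\\
\partial_tw_i=k_i(p-w_i)+f_i,\qquad i\in\{m,h,n\}.
\end{cases}\tag{4}
$$

**Lemma 4** (Passive cables). *For each $c\in(0,1)$ there are $\delta,\kappa,K_0>0$ with the following property. Suppose that the functions $g,a_i,k_i$ of $(x,t)$ take values in $[c,1/c]$, that $g-a_m\ge c$, and that each $a_i/k_i$ is Lipschitz in $t$ with constant at most $\delta$. Then every bounded solution of (4) satisfies*

$$
\|U(t)\|\le K_0\Big(e^{-\kappa(t-t_0)}\|U(t_0)\|+\sup_{t_0\le s\le t}e^{-\kappa(t-s)}\|f(s)\|\Big).\tag{5}
$$

*Proof.* In this proof, constants depend only on $c$. We first treat $\kappa=0$. Let $H=\|U(t_0)\|+\sup_s\|f(s)\|$. Take $\delta=c/3$ and $\vartheta(x)=\operatorname{sech}(\sqrt\delta\,(x-x_0))$, so that $|\vartheta''|\le\delta\vartheta$. Define

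$$
E(t)=\int_{\mathbb R}\vartheta\Big(p^2+\sum_i\frac{a_i}{k_i}w_i^2\Big)dx .
$$

When $E$ is differentiated, the terms $pw_h$ and $pw_n$ cancel. We obtain

$$
\tfrac12E'\le\int_{\mathbb R}\vartheta\Big(-\mathcal Q+\tfrac\delta2|U|^2+c^{-2}|U||f|\Big)dx,
$$

where

$$
\mathcal Q=(g-a_m)p^2+a_m(p-w_m)^2+a_hw_h^2+a_nw_n^2\ge\tfrac c3|U|^2 .
$$

Hence $E'\le-E/K+KH^2$, and $E\le KH^2$. Since $x_0$ is arbitrary, the uniformly local norm $\|U\|_{\rm ul}=\sup_{x_0}\|U\|_{L^2(x_0,x_0+1)}$ is at most $KH$.

The semigroup $G(\tau)=e^{\tau(\partial_x^2-1)}$ satisfies $\|G(\tau)u\|\le Ke^{-\tau}(1+\tau^{-1/4})\|u\|_{\rm ul}$. Duhamel's formula for the first equation of (4) therefore gives $\|p\|\le KH$. The other equations then give $\|w_i\|\le KH$. This is (5) with $\kappa=0$ and some constant $K_1$.

Finally, $\tilde U=e^{\kappa(t-t_0)}U$ solves (4) with source $e^{\kappa(t-t_0)}f+\kappa\tilde U$. Apply the estimate just proved with $\kappa=1/(2K_1)$ and absorb the last term. This gives (5) with $K_0=2K_1$. ∎

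## 3. The partially averaged system

### 3.1 Averaged rates and the conditions they satisfy

The ionic current is affine in $v$ and the ripple has mean zero, so averaging changes only the rates.

**Definition 3.1** (Partially averaged system, PAS). The PAS with bounded error current $e(x,t)$ is

$$
\begin{cases}
\partial_tV=\partial_x^2V-\mathcal I(V,Y)+j+e,\\
\partial_tY_i=k_i(V,S\rho)\,\big(\bar y_i(V,S\rho)-Y_i\big),\\
(V,Y)(\cdot,0)=(v_0,y_0),
\end{cases}\tag{6}
$$

where $k_i=\phi_i(\bar\alpha_i+\bar\beta_i)$.

Put $\xi=A\psi$. Its distribution is symmetric, so

$$
\bar\beta_m=4e^{-V/18}\big\langle\cosh\tfrac\xi{18}\big\rangle,\quad
\bar\alpha_h=0.07e^{-V/20}\big\langle\cosh\tfrac\xi{20}\big\rangle,\quad
\bar\beta_n=0.125e^{-V/80}\big\langle\cosh\tfrac\xi{80}\big\rangle .\tag{7}
$$

A prime on a barred function denotes $\partial_V$. We have

$$
\frac{\bar y_i'}{\bar y_i(1-\bar y_i)}=\frac{\bar\alpha_i'}{\bar\alpha_i}-\frac{\bar\beta_i'}{\bar\beta_i}.\tag{8}
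$$

The right-hand side is at least $1/80$ for $i=m,n$ and at most $-1/20$ for $i=h$. Thus each $\bar y_i(\cdot,A)$ is a monotone bijection from $\mathbb R$ onto $(0,1)$. For $V$ in a bounded set and $|A|\le300$, the functions $k_i$, $\bar y_i$ and their derivatives are bounded, and $k_i$, $\bar y_i$, $|\bar y_i'|$ are bounded away from zero. These bounds are uniform in $\psi$.

The feedback strengths of the three gates are

$$
a_m=360\,\bar m^2\bar h\,(115-V)\,\bar m',\qquad a_h=120\,\bar m^3(115-V)\,|\bar h'|,\qquad a_n=144\,\bar n^3(V+12)\,\bar n' .
$$

They are positive for $-12<V<115$, and

$$
\partial_VF=g(\bar y)-a_m+a_h+a_n .\tag{9}
$$

**Definition 3.2.** We consider the following conditions on an amplitude $A$. In C2 and C3, $Y_i=\bar y_i(W_i,A)$ for real numbers $W_m,W_h,W_n$.

- **C1** (Passivity). $F(-11.9,A)<0<F(0.4,A)$, and $g(\bar y)-a_m\ge0.002$ for all $V\in[-11.9,0.4]$.
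- **C2** (Loss of excitability). If $M\ge4$, $W_m\le M$ and $W_n\ge-13$, then $\mathcal I(M,Y)\ge0.2$.
- **C3** (Contraction). If $V\in[-11.9,0.4]$, $0\le D\le16$, $W_i\in[-13,4]$ and $|W_i-V|\le D$ for all $i$, then $|\mathcal I(V,Y)-F(V,A)|\le0.88\,D\,g(Y)$.

**Proposition 5.** *Let $\psi$ be a waveform as in Definition 1.1. Every $A\in[-300,300]$ satisfies C1, and every blocking amplitude satisfies C2 and C3.*

The proof is in the Appendix.

### 3.2 The steering problem

**Lemma 6** (Properties of the reference state). *For each $s\in[0,1]$, problem (3) has a unique solution, and $\|X(\cdot,s)-X(\cdot,s')\|\le K|s-s'|$. Moreover $X(\cdot,0)\equiv v_0$, the unique zero of $F(\cdot,0)$ in $[-11.9,0.4]$.*

*Proof.* By C1, the constants $-11.9$ and $0.4$ are a subsolution and a supersolution. Solving between them on $[-N,N]$ and letting $N\to\infty$ along a subsequence gives a solution of (3).

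By C1 and (9), $\partial_VF\ge0.002$ on this range. The difference $Z$ of solutions for $s$ and $s'$ is therefore a bounded solution of $Z''=c(x)Z+f$, with $c\ge0.002$ and $|f|\le K|s-s'|$. The maximum principle gives $\|Z\|\le500\|f\|$. This proves uniqueness and the Lipschitz bound. The last assertion follows from uniqueness. ∎

Given a solution of (6), define $U=(p,w_m,w_h,w_n)$ by

$$
p=V-X(x,S(t)),\qquad w_i=\frac{Y_i-\bar y_i}{\bar y_i'},
$$

with the barred functions evaluated at $(X(x,S(t)),S(t)\rho(x))$. Evaluate $g(\bar y)$, $a_i$ and $k_i$ at the same point. By Lemma 6, all these functions are Lipschitz in $t$ with constant $K\lambda$. Taylor expansion of (6) then shows that $U$ solves (4) with $U(0)=0$ and

$$
|f|\le K\big(|U|^2+\varepsilon\big)\quad\text{wherever }|U|\le1\text{ and }j=0,\qquad \varepsilon:=\lambda+\|e\|.\tag{10}
$$

By C1, the hypotheses of Lemma 4 hold with $c$ depending only on $\phi$, as soon as $\lambda\le1/K$.

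**Proposition 7** (Steering for the PAS). *There is $\varepsilon_*>0$, depending only on $\phi$, such that if $\varepsilon\le\varepsilon_*$ and $j=0$ for $t<T$, then $\|U(t)\|\le K\varepsilon$ for $0\le t\le T$. The constant does not depend on $T$.*

*Proof.* The function $H(t)=\sup_{s\le t}\|U(s)\|$ is continuous and $H(0)=0$. As long as $H\le1$, (5) and (10) give $H\le K_2(H^2+\varepsilon)$ for some $K_2\ge1$. If $4K_2^2\varepsilon<1$, this inequality prevents $H$ from reaching the value $2K_2\varepsilon$. ∎

### 3.3 The blocking problem

Incoming action potentials take the solution far from the reference state. We use C2 and C3 to show that the disturbance is small in the middle of the segment $[0,L]$, and then use passivity on the half-line beyond it.

**Proposition 8** (Block for the PAS). *Let $M_0\ge4$. There are $\varepsilon_0,L_0,C>0$, depending only on $\phi$ and $M_0$, with the following property. Let $S$, $\rho$, $j$ be as in Theorem 2, with $L\ge L_0$. If a solution of (6) satisfies $|V|\le M_0$ and $\varepsilon\le\varepsilon_0$, then*

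$$
|U(x,t)|\le C(\varepsilon+e^{-L/140})\qquad\text{for }x\ge L,\ t\ge0 .
$$

*Proof.* For $t\ge t_1$, define the equivalent potentials $W_i$ by $Y_i=\bar y_i(W_i,\rho(x))$, and write $X=X(x,1)$. By Proposition 7,

$$
|V-X|\le K_3\varepsilon,\qquad|W_i-X|\le K_3\varepsilon\qquad\text{at }t=t_1.\tag{11}
$$

We may assume that $K_3\ge1000$ and $K_3\varepsilon\le0.1$. By (6), $\partial_tW_i$ has the sign of $V-W_i$. Consequently, at each $x$, a time-independent upper or lower bound that holds for $V$ on $[t_1,\infty)$ and for $W_i$ at $t_1$ also holds for $W_i$ on $[t_1,\infty)$.

Let $\Omega_\ell=[\ell,L-\ell]\times[t_1,\infty)$. We will use the following comparison. Suppose that on $\Omega_\ell$ a function $q$ satisfies $q\le P$ with $P\ge0$, that $q(\cdot,t_1)\le0$, and that

$$
\partial_tq\le\partial_x^2q-g(Y)q+\varepsilon .\tag{12}
$$

Since $g\ge1/4$, the function $4\varepsilon+Pe^{-(x-\ell)/2}+Pe^{-(L-\ell-x)/2}$ is a supersolution. Hence, for $\ell'>0$,

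$$
q\le4\varepsilon+2Pe^{-\ell'/2}\quad\text{on }\Omega_{\ell+\ell'}.\tag{13}
$$

To verify (12) we use the identity $\mathcal I(V,Y)=\mathcal I(V_1,Y)+g(Y)(V-V_1)$, valid for every $V_1$.

**Step 1: a lower bound.** Since $\mathcal I(-12,Y)\le0$, the function $q=-12-V$ satisfies (12) on $\Omega_0$. It is nonpositive at $t_1$ by (11). By (13), there is $\ell_1$, depending only on $M_0$, such that $V\ge-13$ on $\Omega_{\ell_1}$. Therefore $W_i\ge-13$ there.

**Step 2: an upper bound.** Suppose that $V\le M$ on $\Omega_\ell$, with $M\ge4$ and $\ell\ge\ell_1$. Then $W_m\le M$ there. By C2 and $g\le157$, we have $\mathcal I(M-0.001,Y)>0$. Thus $q=V-M+0.001$ satisfies (12), with $P=0.001$. Since $\varepsilon\le10^{-4}$, (13) gives $V\le M-0.0005$ on $\Omega_{\ell+7}$.

Start from $M=M_0$ and repeat this finitely many times. We obtain $\ell_2$, depending only on $M_0$, such that

$$
V,\,W_m,\,W_h,\,W_n\in[-13,4]\quad\text{on }\Omega_{\ell_2}.
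$$

**Step 3: contraction.** Suppose that $|V-X|\le D$ on $\Omega_\ell$, with $\ell\ge\ell_2$ and $2K_3\varepsilon\le D\le16$. Then $|W_i-X|\le D$ there. The difference $p=V-X$ solves

$$
\partial_tp=\partial_x^2p-g(Y)p-\big(\mathcal I(X,Y)-F(X,\rho)\big)+e .
$$

By C3, both functions $q=\pm p-0.88D$ satisfy (12), with $P=0.12D$. They are nonpositive at $t_1$ by (11). Since $4\varepsilon+0.24De^{-7/2}\le0.02D$, we get $|V-X|\le0.9D$ on $\Omega_{\ell+7}$.

The hypothesis of this step holds with $D=16$ and $\ell=\ell_2$. Iterate until $D<2K_3\varepsilon$ or until the next strip would no longer contain $[L/2-2,L/2+2]$. Note that $\frac1{14}\log\frac{10}9>\frac1{140}$. Using Proposition 7 for $t\le t_1$, we conclude that

$$
|U|\le\eta:=C(\varepsilon+e^{-L/140})\qquad\text{for }|x-L/2|\le2,\ t\ge0,\tag{14}
$$

with $C\ge1$.

**Step 4: the distal half-line.** Take $\varepsilon_0$ small and $L_0$ large, so that $\eta$ is small. On the strip in (14), equations (4) and (10) give $|\partial_tp-\partial_x^2p|\le K\eta$. Since $p(\cdot,0)=0$, interior parabolic estimates give $|\partial_xp|\le K\eta$ for $|x-L/2|\le1$ and $t\ge0$.

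Let $\chi(x)$ be a translate of a fixed smooth cutoff, equal to 0 for $x\le L/2-1$ and to 1 for $x\ge L/2+1$. Then $\chi U$ solves (4) on the whole line, with zero initial data and source

$$
\chi f-(2\chi'\partial_xp+\chi''p,\,0,\,0,\,0).
$$

Let $H(t)=\sup_{s\le t}\|\chi U(s)\|$. On the support of $\chi$ we have $j=0$ and $|U|\le\max\{\eta,H\}$. As long as $H\le1$, (5) and (10) give $H\le K(H^2+\eta)$. As in Proposition 7, it follows that $H\le K\eta$ for all time. ∎

## 4. From the PAS to the HH system: proofs of Theorems 1 and 2

### 4.1 The approximation error

Solutions of (1) need not stay close to solutions of (6) with $e=0$, because the activity evoked by $j$ may be sensitive to perturbations. Placing the error in the equation avoids this difficulty.

**Lemma 9** (Averaging for all time). *Let $\psi$ and $\rho$ be as in Definition 1.1, and let $|j|\le J$ and $\omega\ge1$. Let $S:[0,\infty)\to[0,1]$ have Lipschitz constant at most $\lambda\in[0,1]$, with $S(0)\psi(0)=0$. For the solution $(v,y)$ of (1) there is a solution $(V,Y)$ of (6) such that, on $\mathbb R\times[0,\infty)$,*

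$$
|V|\le C,\qquad|v-r-V|+|y-Y|\le C\omega^{-1/2},\qquad|e|\le300\lambda+C\omega^{-1/2}.
$$

*Proof.* The function $u=v-r$ has initial value $v_0$ and solves

$$
\partial_tu=\partial_x^2u-\mathcal I(u,y)+j-S'\rho\,\psi(\omega t)+\psi(\omega t)\Lambda,\qquad\Lambda=S\,\big(\rho''-\rho\,g(y)\big).
$$

Since $\mathcal I(u,y)=g(y)u+\mathcal I(0,y)$ and $g\ge0.3$, the maximum principle gives $|u|\le C$. Hence $|\partial_ty|\le C$ and $|\Lambda|+|\partial_t\Lambda|\le C$. Also $\partial_tu-\partial_x^2u$ is bounded by $C$, so heat kernel estimates give

$$
|u(x,t)-u(x,s)|\le C|t-s|^{1/2}.\tag{15}
$$

**Step 1: the potential.** With $G$ as in Lemma 4, define

$$
z(t)=\int_0^tG(t-s)\,\psi(\omega s)\Lambda(s)\,ds .
$$

The range $t-s\le1/\omega$ contributes at most $C/\omega$. On the remaining range, integrate by parts. The function $\psi(\omega s)$ has a primitive bounded by $\pi/\omega$, and $\|G'(\tau)\|_{L^\infty\to L^\infty}\le Ce^{-\tau}(1+1/\tau)$. This gives

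$$
|z|\le C(1+\log\omega)/\omega\le C\omega^{-1/2}.
$$

Set $V=u-z$, and let $Y$ solve the gate equations of (6) with this $V$. Then (6) holds with

$$
e=\mathcal I(V,Y)-\mathcal I(u,y)+z-S'\rho\,\psi(\omega t).\tag{16}
$$

**Step 2: the gates.** Fix $x$ and $i$. The difference $Z=y_i-Y_i$ satisfies

$$
\dot Z=-k(t)Z+q(t,\omega t)+O(\omega^{-1/2}),\qquad Z(0)=0,
$$

where $k=k_i(V,S\rho)\in[1/C,C]$. Here $q(t,\theta)$ is the function

$$
\phi_i\big[\alpha_i(u+S\rho\psi(\theta))(1-y_i)-\beta_i(u+S\rho\psi(\theta))\,y_i\big]
$$

minus its mean in $\theta$.

By (15), $q$ is bounded and $\frac12$-Hölder in $t$. Each full period therefore contributes $O(\omega^{-3/2})$ to the integral $Q(s)=\int_s^tq(\tau,\omega\tau)\,d\tau$. It follows that $|Q(s)|\le C\omega^{-1/2}(1+t-s)$. Integration by parts gives

$$
\int_0^te^{-\int_s^tk}\,q(s,\omega s)\,ds=e^{-\int_0^tk}\,Q(0)+\int_0^tk(s)\,e^{-\int_s^tk}\,Q(s)\,ds=O(\omega^{-1/2}),
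$$

uniformly in $t$. Thus $|y-Y|\le C\omega^{-1/2}$, and (16) gives the bound on $e$. ∎

### 4.2 Proof of Theorem 1

Let $(V,Y)$ be given by Lemma 9, so that $\varepsilon\le301\lambda+C\omega^{-1/2}$. Choose $\lambda^*$ in terms of $\phi$, and $\omega_0$ in terms of $\phi$ and $R$, so that $\varepsilon\le\varepsilon_*$. Proposition 7 and Lemma 9 give

$$
\mathcal E\le K\lambda+C\omega^{-1/2}\qquad\text{on }\mathbb R\times[0,\infty).
$$

After decreasing $\lambda^*$ and increasing $\omega_0$, the right-hand side is at most $0.6$. Since $X\in[-11.9,0.4]$, we obtain $-13\le v-r\le1$.

Suppose now that $S=0$ for $t\ge t_2$. From that time on, $(v,y)$ itself solves the differential equations in (6) with $S=e=j=0$. Its deviation $U$ from rest solves (4) with $|f|\le K|U|^2$, and $\|U(t_2)\|\le K\lambda+C\omega^{-1/2}$. Let $H(t)=\sup_{t_2\le s\le t}e^{\kappa(s-t_2)}\|U(s)\|$. As long as $H\le1$, (5) gives $H\le K(\|U(t_2)\|+H^2)$. For small $\lambda^*$ and large $\omega_0$, the argument of Proposition 7 shows that $H$ stays bounded. This is the exponential convergence. ∎

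### 4.3 Proof of Theorem 2

Lemma 9 gives a solution of (6) with $|V|\le M_0$, where $M_0\ge4$ depends only on $\phi$, $R$ and $J$. Let $\varepsilon_0$ and $L_0$ be given by Proposition 8. Choose $\lambda^*$ and $\omega_0$ so that $301\lambda+C\omega^{-1/2}\le\varepsilon_0$. Proposition 8 and Lemma 9 then give

$$
\mathcal E\le C(\lambda+\omega^{-1/2}+e^{-L/140})\qquad\text{for }x\ge L,\ t\ge0 .
$$

A further adjustment of $\lambda^*$, $\omega_0$ and $L_0$ makes the right-hand side at most $0.6$, which gives the bounds on $v-r$. ∎

## 5. An example of onset response

We prove Proposition 3. Consider first the limiting case in which there is no space dependence, $h$ and $n$ are frozen at their rest values $h_0,n_0$, and $\xi=\pm20$ with equal weights. The averaged system is

$$
\dot V=-\mathcal I(V,m,h_0,n_0),\qquad\dot m=\bar\alpha_m(V)(1-m)-\bar\beta_m(V)m .\tag{17}
$$

Evaluating $F(\cdot,0)$ at $0$ and $0.02$ shows that $0<v_0<0.02$. Hence $120h_0\ge71.4$ and $36n_0^4\le0.369$.

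At $V=0$ we have $\bar\alpha_m/\bar\beta_m=0.06098\ldots$ and $\bar\alpha_m'/\bar\alpha_m=0.05567\ldots>1/18$. The function $\bar\alpha_m$ is convex (Appendix A.1). So, for $0\le V\le100$,

$$
\frac{\bar\alpha_m}{\bar\beta_m}\ge\nu(V):=0.0609\Big(1+\frac V{18}\Big)e^{V/18},
$$

and therefore

$$
-\mathcal I(V,\bar m(V),h_0,n_0)\ge\Theta(V)-(0.67V+1.25),\qquad\Theta=71.4\,(115-V)\Big(\frac\nu{1+\nu}\Big)^3 .
$$

The function $\Theta$ is log-concave, because $\log\nu$ is concave and $\log\sigma$ is concave and increasing. Its values at $0,10,29,100$ exceed $1.55,\ 21,\ 500,\ 500$ respectively. Thus $\Theta\ge1.55e^{0.26V}$ on $[0,10]$, $\Theta\ge21$ on $[10,29]$, and $\Theta\ge500$ on $[29,100]$. Each of these bounds exceeds $0.67V+1.25$ on its interval; for the first, the minimum difference is greater than $0.01$.

Consequently (17) has no equilibrium with $0\le V\le100$, and $\bar m(v_0)$ exceeds the rest value of $m$. The system is cooperative for $V\le115$, and initially $\dot V=0$ and $\dot m>0$. Its solution therefore increases to an equilibrium, and $V(T)>100$ for some $T$.

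This strict inequality persists if the square wave is replaced by a sufficiently steep trapezoidal $\psi$ with $\psi(0)=0$. Fix such a $\psi$, and let $(V^\circ,Y^\circ)$ be the corresponding solution of (17), with $h$ and $n$ constant.

Now let $(V,Y)$ be given by Lemma 9 with $S\equiv1$ and $\lambda=0$. For large $\omega$ we have $|e|\le1$, so $-16\le V\le119$ by the maximum principle. The difference $(V-V^\circ,Y-Y^\circ)$ solves a linear system with bounded coefficients and zero initial data. Its source is bounded by an absolute constant times $\delta(1+|x-x_0|)+\|e\|$. Gronwall's inequality in the supremum norm with weight $(1+|x-x_0|)^{-1}$ gives

$$
|V(x_0,T)-V^\circ(T)|\le C_T(\delta+\|e\|),
$$

with $C_T$ independent of $\delta\le1$. Choosing first $\delta$ small and then $\omega$ large proves the proposition. ∎

## A. Appendix: Technical proofs

This appendix proves Proposition 5. Every decimal number comes from evaluating an elementary function at a stated point. The argument $A$ is omitted, and $B=\langle\cosh(\xi/18)\rangle$.

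### A.1 The function $b$

The substitution $u=e^s$ gives

$$
\int_{\mathbb R}\sigma(s)\sigma(z-s)\,ds=\int_0^\infty\frac{du}{(1+u)(1+ue^{-z})}=b(z).
$$

Thus $b=\sigma*\sigma$, $b'=\sigma'*\sigma$ and $b''=\sigma'*\sigma'$. Both $\sigma$ and $\sigma'$ are log-concave, and integrating a log-concave function in one variable preserves log-concavity [21]. Hence $b$, $b'$ and $b''$ are positive and log-concave. The function $b''$ is even, so it decreases in $|z|$.

From $b(z)-b(-z)=z$, from $\sigma'\le\sigma$, and by restricting the integral $\int\sigma'(s)\sigma(z-s)\,ds$ to $s\le0$, we obtain

$$
b(z)\ge z_+,\qquad b'(z)+b'(-z)=1,\qquad\tfrac12\sigma\le b'\le b .\tag{18}
$$

Write $b'=\Phi(b)$. The function $\Phi$ is concave, since $\Phi'(b)=b''/b'$ is nonincreasing. The ratio $\Phi(s)/s$ is nonincreasing, since $b$ is log-concave. If $\zeta$ has mean zero, Jensen's inequality gives $\langle b'(z+\zeta)\rangle\le\Phi(\langle b(z+\zeta)\rangle)$ and $\langle b(z+\zeta)\rangle\ge b(z)$. Therefore

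$$
\frac{\langle b'(z+\zeta)\rangle}{\langle b(z+\zeta)\rangle}\le\frac{b'(z)}{b(z)}=\frac1z-\frac1{e^z-1}.
$$

The right-hand side decreases in $z$. At $z=-3.7,\,-2.5,\,-2.2$ it is less than $0.7551,\ 0.6895,\ 0.6701$ respectively. By (7) and (8), for every amplitude,

$$
\frac{\bar m'}{\bar m}\le0.1311\ \text{ and }\ \frac{\bar n'}{\bar n}\le0.08\quad(V\ge-12),\qquad\frac{\bar m'}{\bar m}\le\frac18\quad(V\ge0).\tag{19}
$$

### A.2 Three inequalities for the rate functions

For a function $f$, put $f^*(V,\xi)=\frac12\big(f(V+\xi)+f(V-\xi)\big)$. By symmetry, $\langle f(V+\xi)\rangle=\langle f^*(V,\xi)\rangle$. The following inequalities are linear in the rates, so they can be averaged over any symmetric waveform.

**Lemma 10.** *For $V\le0$ and all $\xi\in\mathbb R$,*

$$
\alpha_m^*\le0.27\cosh\tfrac\xi{18},\qquad\alpha_m^*\le0.2\cosh\tfrac\xi{18}+0.75\,\beta_h^* .\tag{20}
$$

*For $0\le V\le0.4$ and $|\xi|\le300$,*

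$$
\alpha_n^*\ge\alpha_n(V)\cosh\tfrac\xi{80}.\tag{21}
$$

*Proof.* We have

$$
\frac{\sigma'(z-\frac12)}{\sigma(z)}=\frac{e^{-1/2}(1+e^z)}{(1+e^{z-1/2})^2}\le e^{-1/2}<\frac23 .
$$

By (18), both $\alpha_m$ and $\alpha_m-0.75\beta_h$ are therefore increasing. It suffices to prove (20) at $V=0$.

Put $\zeta=|\xi|/10$ and $q=\zeta^2$. The formula $b''(z)=\big(\frac z2\coth\frac z2-1\big)/(\cosh z-1)$ gives the following values, rounded up.

| $z$ | 0 | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 |
|---|---|---|---|---|---|---|---|---|
| $b''(z)$ | 0.1667 | 0.1510 | 0.1338 | 0.1134 | 0.0923 | 0.0725 | 0.0552 | 0.0409 |

Use the monotonicity of $b''$ on the four ranges $\zeta\in[0,0.5]$, $[0.5,1]$, $[1,1.5]$ and $[1.5,\infty)$. In each case $b''(2.5-\zeta)+b''(2.5+\zeta)\le0.208$. Since $b(-2.5)<0.2236$, integrating twice gives

$$
\alpha_m^*(0,\xi)\le0.2236+0.052q .
$$

The Taylor series gives $\cosh(\xi/18)\ge1+0.1543q+0.00396q^2$.

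Next, with $c=\cosh\zeta-1\ge q/2+q^2/24$,

$$
\beta_h^*(0,\xi)=\frac12-\frac{\sinh3}{2(\cosh3+\cosh\zeta)}\ge0.0474+\frac{0.4525\,c}{11.07+c}.
$$

For $q\le10$ we have $c\,(0.4525-0.0204q)\ge0.22625q\ge11.07\cdot0.0204q$. Since $\beta_h^*(0,\xi)$ increases with $q$, it follows that

$$
\beta_h^*(0,\xi)\ge0.0474+0.0204\min\{q,10\}.
$$

In the first inequality of (20), the right side minus the left side is thus at least

$$
0.0464-0.01034q+0.00106q^2 .
$$

In the second, it is at least

$$
0.01195-0.00584q+0.000792q^2\quad(q\le10),\qquad0.16495-0.02114q+0.000792q^2\quad(q\ge10).
$$

All three quadratics have negative discriminant. This proves (20).

For (21), let $z=(V-10)/10\in[-1,-0.96]$, so that $b(z)<0.6$. We must show that $b^*(z,\zeta)\ge b(z)\cosh(\zeta/8)$.

- If $\zeta\le3$, then $b''\ge b''(4)>0.04$ on $[z-\zeta,z+\zeta]$. Hence $b^*(z,\zeta)\ge b(z)+0.02\zeta^2$, while $b(z)(\cosh(\zeta/8)-1)\le0.01\zeta^2$.
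- If $3\le\zeta\le30$, then (18) gives $b^*(z,\zeta)\ge(\zeta-1)/2$. The inequality $(\zeta-1)/2\ge0.6\cosh(\zeta/8)$ holds at $\zeta=3$ and $\zeta=30$, and hence between them by convexity. ∎

### A.3 Proof of Condition C1

Let $N(V)=120\,\bar m^3\bar h\,(115-V)$ be the stationary inward sodium current. Then $a_m=3N\bar m'/\bar m$.

**Step 1: a bound on $N$.** Fix $V\le0$, and put

$$
P=\frac{\bar\alpha_m}B,\qquad Q=\frac{(P-0.2)_+}{0.0525}.
$$

Average (20), and use (7) together with $\langle\cosh(\xi/20)\rangle\le B$. This gives

$$
P\le0.27,\qquad Q\le\frac43,\qquad\frac{\bar\beta_h}{\bar\alpha_h}\ge Qe^{V/20}.
$$

By convexity of the exponential,

$$
\bar m=\frac P{P+4e^{-V/18}}\le\frac P{P+4}\,e^{0.052V},\qquad\bar h\le\frac1{1+Qe^{V/20}}\le\frac{e^{-V/35}}{1+Q}.
$$

We claim that $13800\,(P/(P+4))^3\le1.5\,(1+Q)$. For $P\le0.2$, the left side is at most $13800/21^3<1.5$. At $P=0.27$, it is less than $3.49$, and the right side equals $3.5$. Between these two values, the left side is convex and the right side is affine. This proves the claim.

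Since $115-V\le115e^{-V/115}$ and $0.156-\frac1{35}-\frac1{115}>0.11$, we conclude that

$$
N(V)\le1.5\,e^{0.11V}\qquad(V\le0).\tag{22}
$$

Because $\bar h$ decreases, (19) and (22) also give

$$
N(V)\le1.5\,e^{3V/8}\le1.743\qquad(0\le V\le0.4).\tag{23}
$$

**Step 2: the signs of $F$.** By (7) and (21), $\bar n(V,A)\ge\bar n(V,0)$ for $V\in[0,0.4]$. In particular,

$$
36\,\bar n(0)^4\ge0.366,\qquad\bar n(0.4)\ge0.3238 .
$$

With (23), this gives $F(0.4)\ge4.90-3.064-1.743>0$. Also $F(-11.9)\le3.6-6.75<0$.

**Step 3: passivity.** On $[0,0.4]$ we have $a_m\le\frac38\cdot1.743<0.654$ and $g(\bar y)\ge0.666$.

On $[-12,0]$, (19) and (22) give $a_m\le0.59\,e^{0.11V}$. By (19) and the arithmetic–geometric mean inequality,

$$
g(\bar y)\ge0.15+0.15+0.366\,e^{0.32V}\ge3\,(0.15^2\cdot0.366)^{1/3}e^{0.32V/3}\ge0.6\,e^{0.11V}.
$$

Hence $g(\bar y)-a_m\ge0.01e^{-1.32}>0.002$ on $[-12,0.4]$. ∎

### A.4 Proof of Conditions C2 and C3

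Let $A$ be a blocking amplitude, and let $\mu=\langle|\xi|\rangle\ge100$.

**Step 1: potassium.** By (18) and symmetry,

$$
\bar\alpha_n(V)\ge0.01\,\langle(\xi-23)_+\rangle\ge0.005\,(\mu-23)\ge0.385\qquad(V\ge-13).\tag{24}
$$

Convexity on $[0,300]$ gives $\cosh(\xi/80)\le1+0.0676|\xi|$. At $V=-13$, therefore,

$$
\frac{\bar\alpha_n}{\bar\beta_n}\ge\frac{0.005\,(\mu-23)}{0.1471\,(1+0.0676\mu)}>\frac13,
$$

because the middle expression increases with $\mu$ and exceeds $0.337$ at $\mu=100$. Thus $\bar n\ge1/4$ for $V\ge-13$.

**Step 2: sodium.** Convexity on $[0,300]$ gives $\alpha_m^*(115,\xi)\le9.01+0.035|\xi|$. By hypothesis and Jensen's inequality, $B\ge\max\{3000,\cosh(\mu/18)\}$. Use the first bound for $\mu\le160$ and the second for $\mu\ge160$. In both cases $\bar\alpha_m(115)/B\le14.61/3000$. Since $\bar\alpha_m$ increases,

$$
\frac{\bar\alpha_m}{\bar\beta_m}(V)\le0.725\,e^{-(115-V)/18}\qquad(V\le115).\tag{25}
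$$

**Step 3: Condition C2.** Let $M\ge4$. By Step 1, the potassium and leak currents in $\mathcal I(M,Y)$ add up to at least $0.44(M-3.4)$. This settles the case $M\ge115$.

Otherwise, let $s=115-M\in[0,111]$. For $\nu\ge0$ we have $(\nu/(1+\nu))^3\le\frac4{27}\nu^2$. Together with (25), this gives

$$
\mathcal I(M,Y)\ge0.44\,(111.6-s)-9.35\,s\,e^{-s/9}.
$$

On the intervals $[0,40]$, $[40,100]$ and $[100,111]$, the first term is at least $31.5$, $5.1$ and $0.26$. The subtracted term is at most $31$, $4.4$ and $0.02$. Hence $\mathcal I(M,Y)\ge0.2$.

**Step 4: Condition C3.** For $z\le0$, (18) gives $b'(z+\zeta)+b'(z-\zeta)\le1$. Hence $\bar\alpha_n'\le0.005$ for $V\le10$. By (8) and (24),

$$
\frac{\bar n'}{\bar n}\le0.0255\,(1-\bar n)\quad\text{on }[-13,4].
$$

Let $\gamma=0.3+36\bar n^4$. The maximum of $120n^4(0.54-n)$ is attained at $n=0.432$ and is less than $0.46$. Therefore, on $[-13,4]$,

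$$
0\le\frac{\gamma'}\gamma\le4\cdot0.0255\cdot\frac{120\,\bar n^4(1-\bar n)}{1+120\,\bar n^4}\le4\cdot0.0255\cdot0.46<0.047 .
$$

Now let $V$, $D$ and $W_i$ be as in C3. The potassium part of $\mathcal I(V,Y)-F(V)$ has absolute value

$$
(V+12)\,|\gamma(W_n)-\gamma(V)|\le12.4\,(e^{0.047D}-1)\,\gamma(W_n)\le0.87\,D\,g(Y).
$$

Here we used $\gamma(W_n)\le g(Y)$ and $12.4(e^{0.047D}-1)\le0.87D$. The latter holds at $D=0$ and $D=16$, and between them by convexity.

For the sodium part, (25) gives $\bar m\le0.002$ on $[-13,4]$. By (8) and (18), $\bar m'/\bar m\le0.16$ and $|\bar h'|\le0.15$. The sodium part is therefore at most

$$
120\cdot127\cdot(0.002)^3\,D\le0.001\,D\,g(Y).
$$

Adding the two parts proves C3 and completes the proof of Proposition 5. ∎
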